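\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\SN}{\mathtt S_N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}

\title{\textbf{The Exact Exponent of Quantum Advantage\\ in Conclusive Identification}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

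\begin{abstract}
In the conclusive identification task of Chattopadhyay et al., a receiver uses a noiseless side channel to recognize when a symbol has crossed a noisy classical channel uncorrupted. They showed that a quantum side channel can be exponentially smaller than any classical one, and asked how large the gap can be for a given input alphabet. We determine the gap on the exponential scale. Consider symmetric not-fully-corrupted channels with $n$ inputs for which a $d$-dimensional quantum side channel performs the task with probability one. We prove that the largest classical side alphabet required by such a channel has size
\[
\bigl(2-n^{-1/d}\bigr)^{d}\,e^{o(d)}
\]
as $d\to\infty$, uniformly in $n$. This is also the largest chromatic number of an $n$-vertex graph of complex orthogonal rank at most $d$. In particular, $q$ qubits can replace $(1+o(1))2^q$ bits in this task, and no more. The lower bound rests on a forbidden-intersection theorem with the optimal exponent: we construct finite sets of vectors in $\C^d$ in which no subset of density at least $a^d$, for fixed $a>1/2$, has an exponentially smaller proportion of orthogonal pairs than a spherical cap of measure $a^d$.
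\end{abstract}

\section{Introduction}

\noindent Since Shannon's work on zero-error capacity~\cite{Shannon}, questions about communication without error have been studied through graphs. Witsenhausen~\cite{Wit76} showed that the noiseless assistance needed to resolve a receiver's uncertainty is a chromatic number. Chattopadhyay et al.~\cite{CI} recently considered a receiver who need only identify the input when it arrives uncorrupted. For this \emph{conclusive identification} task, the relevant graph is the support graph $\SN$ of the channel $N$. Classical assistance needs $\chi(\SN)$ symbols, while a quantum system whose dimension is the orthogonal rank $\xi(\SN)$ suffices.

Their strongest example has quantum dimension $d$ and $2^{d-2}$ inputs, and its classical cost is bounded below by $(2/1.99)^d$. Their second open problem asks for the largest gap possible with a given number of inputs. We solve this problem for each prescribed quantum dimension $d$, up to a factor $e^{o(d)}$.

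\subsection*{Main Contributions}

\noindent$\checkmark$ \emph{The Optimal Advantage}

\smallskip\noindent For symmetric not-fully-corrupted channels, and identification with probability one, Theorem~\ref{thm:main} gives the following formula.
\begin{quote}
\emph{Among channels with $n$ inputs for which quantum assistance of dimension $d$ suffices, the largest classical assistance required is $(2-n^{-1/d})^d e^{o(d)}$.}
\end{quote}
For example, with $2^d$ inputs the optimal base is $3/2$. With an unrestricted alphabet it is $2$. The extremal channels have zero unassisted zero-error capacity and zero identification index. Their classical cost persists even if the classical receiver needs to succeed only with positive probability. The lower bound is informative when $n$ is at least exponential in $d$.

\medskip\noindent$\checkmark$ \emph{A Sharp Count of Orthogonal Pairs}

\smallskip\noindent In a cap of measure $a^d$ in complex projective space, with $a>1/2$ fixed, orthogonal pairs are rarer than in the whole space by a factor $w(a)^{d+o(d)}$, where
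\begin{equation}\label{eq:w}
w(a):=\frac{2a-1}{a^2}.
\end{equation}
Theorem~\ref{thm:count} constructs a finite set in $\C^d$ in which any two subsets of density at least $a^d$ have at least this proportion of exactly orthogonal pairs. The proof first finds approximately orthogonal pairs by Gaussian analysis. It then makes them exactly orthogonal in a lattice, at no cost in the exponent.

\medskip\noindent$\checkmark$ \emph{Geometric Consequences}

\smallskip\noindent Caps minimize the measure of orthogonal pairs on the exponential scale (Corollary~\ref{cor:cap}). We also find the exponential growth rate in Erd\H{o}s's problem on sets with an orthogonal pair among any $k+1$ vectors, when $k$ is exponential in the dimension (Corollary~\ref{cor:erdos}).

\medskip\noindent$\clubsuit$ \emph{Organization}

\smallskip\noindent Section~\ref{sec:overview} defines the task and states the main theorem. Section~\ref{sec:classical} gives the classical protocol. Section~\ref{sec:quantum} constructs channels for which that protocol is optimal. Section~\ref{sec:discussion} discusses the results and their limits.

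\medskip\noindent$\clubsuit$ \emph{Related Works}

\smallskip\noindent Exponential separations for exact equality testing under a promise go back to Buhrman, Cleve and Wigderson~\cite{BCW}. The connection with orthogonal rank appears in de Wolf's thesis~\cite{deWolf}. Earlier lower bounds come from the intersection theorems of Frankl and Wilson~\cite{FW} and Frankl and R\"odl~\cite{FR}, and from Raigorodskii's refinement~\cite{Rai}. The largest base we have seen reported is $1.225$; see~\cite{Czifra,Lalonde} for recent accounts. Shared entanglement is a different resource, for which Ciardo and Mottet~\cite{CM} obtained an unbounded gap.

For measurable sets without orthogonal pairs, the extremal problem is due to Witsenhausen~\cite{Wit74}. Kalai~\cite{Kalai} conjectured that double caps are optimal, and Montina~\cite{Montina} proposed the complex analogue. Counting versions were proved in~\cite{FR,KR,GL}, but they do not give the sharp exponent for exponentially small sets. For Erd\H{o}s's problem see~\cite{FS,AS,HMMW}.

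Several of our steps adapt known ideas. Rounding by random caps follows Karger, Motwani and Sudan~\cite{KMS}. Sampling from a large graph follows~\cite{AS,FLS}, with the counting method of~\cite{KW,AR}. Lemma~\ref{lem:rigid} is a vector-valued relative of the polynomial decomposition of De and Servedio~\cite{DS} and uses vanishing contractions as in~\cite{NP}. Transport under an information constraint was applied to spherical geometry in~\cite{BWO}. Fourier decay of inner products in most directions was used by Rao and Yehudayoff~\cite{RY}.

\section{Overview}\label{sec:overview}

We follow the terminology of~\cite{CI}. Inner products are conjugate-linear in the first argument.

\begin{definition}[Support Graph]
A channel $N:X\to X$ is symmetric not-fully-corrupted (SNFC) if $P(x|x)>0$ for all $x$, and $P(y|x)>0$ exactly when $P(x|y)>0$. Its support graph $\SN$ joins distinct $x,y$ when $P(y|x)>0$. The orthogonal rank $\xi(\SN)$ is the least $d$ for which nonzero vectors in $\C^d$ can be assigned to the vertices so that adjacent vertices receive orthogonal vectors.
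\end{definition}

If $|X|\ge2$ and some vertex is adjacent to all others, then any two inputs can be confused and no output determines the input. In the notation of~\cite{CI}, $c_\circ(N)=\mathrm{ci}_\circ(N)=0$.

\begin{definition}[Perfect and Weak Identification]
Alice sends $x$ through $N$ and an $x$-dependent message through a noiseless side channel. The parties share neither entanglement nor randomness. Bob receives the output $y$ and the message.

Identification is \emph{perfect} if Bob announces $y$ with probability one when $x=y$, and never when $x\ne y$. It is \emph{weak} if Bob never announces a wrong input, and announces each input with positive probability when it is sent, possibly using corrupted outputs.
\end{definition}

\begin{proposition}\label{prop:cost}
Perfect identification is possible with a $d$-dimensional quantum side channel if and only if $\xi(\SN)\le d$. It is possible with a $\beta$-symbol classical side channel if and only if $\chi(\SN)\le\beta$.
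\end{proposition}
\begin{proof}
As in~\cite{CI}, Alice sends the vector or color of $x$, and Bob tests for that of $y$. Conversely, Bob's test for $y$ always accepts the message state of $y$ and always rejects that of a neighbor. These states therefore have orthogonal supports. Choose one vector, or one classical symbol, from each support.
\end{proof}

\begin{question}
How much classical assistance can a channel with $n$ inputs require, if quantum assistance of dimension $d$ achieves perfect identification?
\end{question}

\begin{theorem}\label{thm:main}
There are a constant $C$ and a sequence $\varepsilon_d\to0$ such that the following hold for all $n,d\ge2$.
\begin{itemize}
\item[(i)] Every SNFC channel with $n$ inputs and $\xi(\SN)\le d$ satisfies
\[
\chi(\SN)\le Cd^2\bigl(2-n^{-1/d}\bigr)^d .
\]
\item[(ii)] Some SNFC channel with $n$ inputs, $\xi(\SN)\le d$ and $c_\circ(N)=\mathrm{ci}_\circ(N)=0$ requires at least
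\[
e^{-\varepsilon_dd}\bigl(2-n^{-1/d}\bigr)^d
\]
classical symbols, even for weak identification.
\end{itemize}
\end{theorem}

\section{Results with Classical Assistance}\label{sec:classical}

For $\nu>1$, put
\begin{equation}\label{eq:param}
a=\frac{\nu}{2\nu-1}\in(\tfrac12,1).\qquad\text{Then}\qquad
\frac1a=2-\frac1\nu,\qquad \nu(2a-1)=a,\qquad w(a)=\frac1{\nu a}.
\end{equation}

\begin{proposition}\label{prop:caps}
Let a graph have $n\ge2$ vertices and orthogonal rank at most $d$. Define $a$ by \eqref{eq:param} with $\nu=n^{1/d}$. There is a random independent set containing each vertex with probability at least $a^d/4$.
\end{proposition}
\begin{proof}
Represent the graph by unit vectors $v_x\in\C^{d+1}$, and let $g$ be a uniform unit vector. The squared moduli of its coordinates in any orthonormal basis are uniform on the simplex. Hence the cap $\{v:|\ip gv|^2>1-a\}$ contains a given vector with probability $a^d$, and two given orthogonal vectors with probability $(2a-1)^d$.

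Mark each vertex in the cap independently with probability $1/2$. Keep the marked vertices that have no marked neighbor. Each vertex is kept with probability at least $a^d/2-n(2a-1)^d/4=a^d/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
With positive probability, $\lfloor4a^{-d}\ln n\rfloor+1$ independent samples from Proposition~\ref{prop:caps} cover all vertices. This proves the claim if $\ln n\le d^2$.

Otherwise $a^{-d}\ge2^{d-1}$. Take a $1/(8d)$-net of the unit sphere in $\C^{d+1}$ with $d^{O(d)}$ points. A cap $|\ip gv|^2>1/2+1/(4d)$ has measure at least $2^{-d-1}$, so $O(2^dd\ln d)$ such caps cover the net. The caps $|\ip gv|^2>1/2$ with the same centers cover the sphere, and none contains an orthogonal pair.
\end{proof}

\section{Maximal Quantum Advantage in Conclusive Identification}\label{sec:quantum}

Our channels will be sampled from the sets in the following theorem.

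\begin{theorem}\label{thm:count}
Fix $a\in(1/2,1)$ and $\eta>0$. For all sufficiently large $d$ there is a finite nonempty set $\mathcal X\subset\C^d\setminus\{0\}$ such that, whenever $A,B\subseteq\mathcal X$ satisfy $|A|,|B|\ge a^d|\mathcal X|$,
\[
\bigl|\{(x,y)\in A\times B:\ip xy=0\}\bigr|\ \ge\ \bigl(w(a)e^{-\eta}\bigr)^d\,|A|\,|B| .
\]
\end{theorem}

\subsection{Setup and Preliminaries}

Let $G$ have the Gaussian law $\gamma$ with density $\pi^{-d}e^{-|z|^2}$ on $\C^d$. For complex $|\rho|\le1$, let $\Pr_\rho$ be the law of $(G,G')$, where $G'=\rho G+\sqrt{1-|\rho|^2}\,G''$ and $G''$ is an independent copy of $G$. Write $T_\rho H(z)=\E_\rho[H(G')\mid G=z]$. We use four standard results.

\begin{itemize}
\item[\textbf{(T1)}] \emph{Transport}~\cite{Talagrand,Brenier}. If $Y$ is uniform on a bounded set of positive volume, there is a measurable $\Phi$ such that $\Phi(G)$ has the law of $Y$ and $\E|\Phi(G)-G|^2\le D(Y\|G)$. Here $D$ is relative entropy in nats.

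\item[\textbf{(T2)}] \emph{Reverse hypercontractivity}~\cite{Borell}. For $|\rho|<1$ and measurable $S,S'$,
\[
\Pr\nolimits_\rho(G\in S,\ G'\in S')\ge\bigl(\gamma(S)\gamma(S')\bigr)^{1/(1-|\rho|)}.
\]
Complex $\rho$ reduces to nonnegative $\rho$ by rotating $S'$.

\item[\textbf{(T3)}] \emph{Wiener chaos}~\cite{Janson}. Let $V$ be the complexification of $\R^{2d}$ and $\mathcal H$ a finite-dimensional Hilbert space. The degree-$j$ Hermite component of $L^2(\gamma;\mathcal H)$ consists of polynomials $I_j(t)$, with $t\in\mathcal H\otimes\mathrm{Sym}^jV$ and $\|I_j(t)\|_2^2=j!\|t\|^2$. The operator $T_\rho$ preserves this component and multiplies norms by $|\rho|^j$. A polynomial $P$ of degree at most $j$ satisfies $\|P\|_4\le3^{j/2}\|P\|_2$.

For real $\rho\in[0,1]$, the product formula reads
\begin{equation}\label{eq:product}
\ip{I_j(t)(G)}{I_{j'}(t')(G')}=\sum_{i=0}^{\min(j,j')}\rho^i\,i!\binom ji\binom{j'}i W_i .
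\end{equation}
Here $\|W_i\|_2\le\sqrt{(j+j'-2i)!}\,\|t\otimes_it'\|$, where $t\otimes_it'$ contracts $\bar t$ with $t'$ over $\mathcal H$ and $i$ copies of $V$. If $i=j=j'$, then $W_i=\ip t{t'}$. Also, for scalar-valued $I_i(u)$, the polynomial $I_i(u)I_{j-i}(t')-I_j(\mathrm{sym}(t'\otimes u))$ has degree less than $j$.

\item[\textbf{(T4)}] \emph{Large sieve}~\cite{MV}. If the points $\alpha_k\in\R/\Z$ are $\Delta$-separated and $u$ ranges over $W$ consecutive integers, then
\[
\sum_k\Bigl|\sum_uf(u)e^{2\pi i\alpha_ku}\Bigr|^2\le(W+\Delta^{-1})\sum_u|f(u)|^2 .
\]
\end{itemize}

\subsection{Approximately Orthogonal Pairs}

We will parametrize two sets by Gaussian vectors and vary the correlation $\rho$. Making the mean inner product zero is not enough, because the inner product need not concentrate. We show instead that, on an event of probability bounded away from zero, it is close to a continuous function of $\rho$.

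Fix a nonprincipal ultrafilter on an infinite set of dimensions. In Lemmas~\ref{lem:rigid} and~\ref{lem:overlap}, limits are taken along this ultrafilter.

A \emph{field} is a sequence $F=(F_d)$ with $F_d\in L^2(\gamma;\C^d)$ and bounded norms. We usually omit the subscript $d$. Put $(F,F')=\lim\E\ip{F(G)}{F'(G)}$ and $\|F\|^2=(F,F)$. A \emph{polynomial field} also has bounded degree. \emph{Scalar polynomials} are sequences defined in the same way with values in $\C$.

\begin{definition}[Rigid Field]
A field $E=I_j(t_d)$ is \emph{rigid} if $\lim\ip{t_d}{t'_d\otimes u_d}=0$ for every $1\le i\le j$ and all bounded sequences $t'_d\in\C^d\otimes V^{\otimes(j-i)}$ and $u_d\in V^{\otimes i}$. It has \emph{type} $(j,q)$ if also $E(e^{i\varphi}z)=e^{iq\varphi}E(z)$, where $|q|\le j$.
\end{definition}

Rigidity says that each matrix obtained by separating one or more copies of $V$ from the rest of $t_d$ has operator norm tending to zero. Rigid fields of a given degree form a linear space invariant under $z\mapsto e^{i\varphi}z$. Averaging over the $(2j+1)$-st roots of unity therefore splits a rigid field of degree $j$ into rigid fields with types.

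A \emph{frame} is a finite list $E_1,\dots,E_k$ of rigid fields with types, orthonormal for $(\cdot,\cdot)$, such that $E_1(z)=z/\sqrt d$. This first field has type $(1,1)$, and it is rigid because its matrix has operator norm $O(d^{-1/2})$. If $E_l$ has type $(j,q)$, define $m_l(re^{i\varphi})=r^je^{iq\varphi}$. This function is continuous and bounded by $1$ on the unit disc, and $m_1(\rho)=\rho$.

\begin{lemma}\label{lem:rigid}
Let $E_1,\dots,E_k$ be a frame.
\begin{itemize}
\item[(i)] For each $|\rho|\le1$, we have $\ip{E_l(G)}{E_{l'}(G')}\to\delta_{ll'}m_l(\rho)$ in $L^2(\Pr_\rho)$.
\item[(ii)] For every polynomial field $P$ and $\varepsilon>0$, there are an extension $E_1,\dots,E_{k'}$ of the frame and scalar polynomials $p_l$ such that $\|P-\sum_lp_lE_l\|<\varepsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The definition of type reduces the claim to $\rho\in[0,1]$. In \eqref{eq:product}, the contraction $t\otimes_it'$ is a product of two matrices of bounded Hilbert--Schmidt norm. Unless $i=j=j'$, rigidity makes the operator norm of one of them tend to zero. Only the constant term $\rho^j(E_l,E_{l'})$ survives.

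(ii) We show by induction on $j$ that a polynomial field of degree at most $j$ is a norm limit of finite sums $\sum pE$, with $E$ rigid and $\deg p+\deg E\le j$. Constant fields are rigid. For the induction step it suffices to treat $I_j(t_d)$.

Bounded sequences in $\C^d\otimes\mathrm{Sym}^jV$, modulo sequences of limiting norm zero, form a Hilbert space, their ultraproduct. Project $(t_d)$ onto the closed span of the sequences $\mathrm{sym}(t'_d\otimes u_d)$ from the definition of rigidity. The orthogonal remainder is rigid. The projection is approximated by finite sums of these sequences, in which $t'$ and $u$ may be taken symmetric. By (T3), each summand gives $I_i(u)I_{j-i}(t')$ plus a field of lower degree, where $i\ge1$. Apply the induction hypothesis to that field and to $I_{j-i}(t')$. The approximation errors have degree at most $j$. By the $L^4$ bound in (T3), multiplication by $I_i(u)$ increases their norms by a bounded factor. This completes the induction.

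Finally, split the rigid fields into types and apply Gram--Schmidt within each type, starting from the given frame. Fields of norm zero may be dropped, again by the $L^4$ bound.
\end{proof}

\begin{lemma}\label{lem:overlap}
Fix $a\in(1/2,1)$ and $\delta\in(0,1)$, and put $r=(1-a)/a$. There is $c>0$ such that the following holds for all sufficiently large $d$. Let $F,F':\C^d\to\C^d$ be measurable, with $|F|,|F'|\le1$ and
\[
\E\re\ip G{F(G)}\ge\sqrt{ad},\qquad \E\re\ip G{F'(G)}\ge\sqrt{ad}.
\]
Then $\Pr_\rho\bigl(|\ip{F(G)}{F'(G')}|\le\delta\bigr)\ge c$ for some $\rho\in\C$ with $|\rho|\le r$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of counterexamples, with $d\to\infty$, for which these probabilities tend to zero uniformly in $|\rho|\le r$. Regard $F$ and $F'$ as fields.

\smallskip\noindent\textbf{Step 1: two frames.} Put $\varepsilon=\delta/10$ and
\[
\mathcal S_k=\{\lambda\in\C^k:|\lambda|\le1,\ |\lambda_1|\ge\sqrt a\}.
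\]
Choose $\sigma\in(0,1/2)$ so that every $\Lambda\in\C^k$ with $|\Lambda|\le1+\sigma$ and $|\Lambda_1|\ge\sqrt a-\sigma$ is within $\varepsilon$ of $\mathcal S_k$. One $\sigma$ works for all $k$, since only $|\Lambda_1|$ and the norm of the other coordinates matter.

For a frame, let $\Pi(z)$ be the orthogonal projection onto the span of its values at $z$. Define its \emph{energy} as $\|\Pi F\|^2+\|\Pi F'\|^2\le2$. Neither summand decreases when the frame is extended. Choose a frame $\cE=(E_1,\dots,E_k)$ whose energy is within $\sigma^2\varepsilon^2/4$ of the supremum. Fix an $\varepsilon$-net in $\mathcal S_k$, of size $m$, and choose $c_0,\tau>0$ by
\[
c_0=\bigl(\sigma^2/(2m)\bigr)^{2/(1-r)},\qquad 8\tau^{1/4}=c_0\varepsilon^2 .
\]
Next choose an extension $\cE^+$ whose energy is within $\tau$ of the supremum over extensions of $\cE$. Denote the two projections by $\Pi,\Pi^+$, and put $R=F-\Pi^+F$ and $R'=F'-\Pi^+F'$.

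\smallskip\noindent\textbf{Step 2: the remainders contribute little.} Suppose $P=\sum p_lE_l$ is formed from an extension of $\cE^+$, with projection $\Pi^{++}$. Pointwise,
\[
|\ip RP|\le|\Pi^{++}F-\Pi^+F|\,|P|.
\]
By Pythagoras' theorem and the choice of $\cE^+$, we get $\lim\E|\ip RP|\le\sqrt\tau\,\|P\|$. Lemma~\ref{lem:rigid}(ii) extends this bound to all polynomial fields.

Fix $|\rho|\le r$, and set $\Delta_d=\sup_{\|H\|_2\le1}\E|\ip{R_d}{T_\rho H}|$. Each $T_\rho H$ here is within $r^{j+1}$ of its Hermite truncation to degree $j$. Taking near-maximizers and then letting $j\to\infty$ gives $\lim\Delta_d\le\sqrt\tau$.

Let $U$ be any field with $|U|\le1$. For an independent $g\sim\gamma$, put $\alpha_g=\ip gR$ and $\beta_g=\ip Ug$. Since $\E gg^*$ is the identity,
\[
\E_\rho|\ip{R(G)}{U(G')}|^2=\E_g\,\E\bigl[\alpha_g\ip R{P_g}\bigr],\qquad P_g=T_\rho(\beta_gU).
\]
By Cauchy--Schwarz and $|R|\le1$, the inner expectation has modulus at most
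\[
\bigl(\E|\ip R{P_g}|\bigr)^{1/2}\bigl(\E|\alpha_g|^2|P_g|\bigr)^{1/2}\le\Delta_d^{1/2}\|\alpha_g\|_4\|\beta_g\|_2 .
\]
Now $\E_g\|\alpha_g\|_4^4\le2$ and $\E_g\|\beta_g\|_2^2\le1$. Hence
\begin{equation}\label{eq:remainder}
\lim\E_\rho|\ip{R(G)}{U(G')}|^2\le2\tau^{1/4}.
\end{equation}
The same bound holds for $R'$, with the roles of $G$ and $G'$ exchanged.

\smallskip\noindent\textbf{Step 3: fixing the coefficients.} Put $\Lambda_l=\ip{E_l}F$ for $l\le k$. Lemma~\ref{lem:rigid}(i) with $\rho=1$ says that the Gram matrix of the $E_l(G)$ tends to the identity. Thus $\Pi F-\sum_l\Lambda_lE_l\to0$ in probability, and $|\Lambda|\le1+\sigma$ with probability tending to one.

We have $\E\re\Lambda_1\ge\sqrt a$ and $\E|\Lambda_1|^2\le1$. Cauchy--Schwarz gives $\Pr(|\Lambda_1|\ge\sqrt a-\sigma)\ge\sigma^2$. By the choice of $\cE$ and Markov's inequality, $\lim\Pr(|\Pi^+F-\Pi F|>\varepsilon)\le\sigma^2/4$. Consequently there is a fixed net point $\lambda\in\mathcal S_k$ for which
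\[
S=\{z:|\Lambda(z)-\lambda|\le2\varepsilon,\ |\Pi^+F(z)-\Pi F(z)|\le\varepsilon\}
\]
has limiting measure at least $\sigma^2/(2m)$. Choose $\Lambda',\lambda',S'$ for $F'$ in the same way.

\smallskip\noindent\textbf{Step 4: choosing the correlation.} Define
\[
\kappa(\rho)=\sum_{l\le k}\bar\lambda_l\lambda'_lm_l(\rho)=\bar\lambda_1\lambda'_1\rho+h(\rho).
\]
Here $|\bar\lambda_1\lambda'_1|\ge a$, and $|h|\le1-a$ by Cauchy--Schwarz. The continuous map $\rho\mapsto-h(\rho)/(\bar\lambda_1\lambda'_1)$ therefore sends the disc of radius $r$ into itself. Brouwer's theorem gives $\rho$ in this disc with $\kappa(\rho)=0$.

By (T2), the event $S\times S'$ has limiting $\Pr_\rho$-probability at least $c_0$. Write
\[
\ip{F(G)}{F'(G')}=\ip{\Pi^+F(G)}{\Pi^+F'(G')}+\ip{R(G)}{F'(G')}+\ip{\Pi^+F(G)}{R'(G')}.
\]
By \eqref{eq:remainder}, the last two terms both have modulus at most $\varepsilon$, outside an event of limiting probability at most $c_0/2$.

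On $S\times S'$, the first term is within $2\varepsilon$ of $\ip{\Pi F(G)}{\Pi F'(G')}$. By Lemma~\ref{lem:rigid}(i), this is within $\varepsilon$ of $\sum_l\overline{\Lambda_l(G)}\Lambda'_l(G')m_l(\rho)$, outside an event of probability tending to zero. On $S\times S'$ that sum is within $5\varepsilon$ of $\kappa(\rho)=0$. Thus $|\ip{F(G)}{F'(G')}|\le10\varepsilon=\delta$ with limiting probability at least $c_0/2$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:approx}
Fix $a\in(1/2,1)$ and $\delta,\eta>0$, and let $d$ be sufficiently large. Let $A,B$ be measurable subsets of $\{z\in\C^d:|z|^2\le d\}$, each of volume at least $(\pi ea)^d$. Independent uniform points $x\in A$ and $y\in B$ satisfy
\[
\Pr\bigl(|\ip xy|\le\delta d\bigr)\ge\bigl(w(a)e^{-\eta}\bigr)^d .
\]
\end{proposition}
\begin{proof}
We may assume $\delta<1$. The vector $Y=x/\sqrt a$ has differential entropy at least $d\ln(\pi e)$, so $D(Y\|G)\le\E|Y|^2-d$. Expanding the square in (T1) gives $\E\re\ip G{\Phi(G)}\ge d$. Hence $F=\sqrt{a/d}\,\Phi$ satisfies the hypotheses of Lemma~\ref{lem:overlap}, and $\sqrt d\,F(G)$ is uniform on $A$. Construct $F'$ from $B$ in the same way.

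The lemma gives $|\rho|\le r$ for which the event $|\ip{F(G)}{F'(G')}|\le\delta$ has $\Pr_\rho$-probability at least $c$. Under $\Pr_\rho$, the log-likelihood ratio of $\Pr_\rho$ to $\Pr_0$ is a sum of $d$ independent terms. Their variances are bounded in terms of $r$, and each has mean
\[
-\ln(1-|\rho|^2)\le-\ln(1-r^2)=-\ln w(a).
\]
By Chebyshev's inequality, the event has $\Pr_0$-probability at least $(c/2)w(a)^de^{-O(\sqrt d)}$. Under $\Pr_0$ the two points are independent, as required.
\end{proof}

\subsection{From Approximate to Exact Orthogonality}

We work over the ring
\[
\cO=\Z[\zeta],\qquad \zeta=\frac{1+\sqrt{-19}}2 ,
\]
which is closed under conjugation. The polynomial $t^2-t+5$ of $\zeta$ has no root modulo $2$ or $3$. Thus every proper ideal of $\cO$ has index at least $4$. This is what prevents congruence obstructions at densities above $2^{-d}$.

\begin{lemma}\label{lem:mod}
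Fix an integer $Q\ge1$ and $b>1/2$, and let $d$ be sufficiently large. If $U,U'\subseteq(\cO/Q\cO)^d$ have density at least $b^d$, then at least a fraction $1/(2Q^2)$ of the pairs in $U\times U'$ have inner product zero modulo $Q$.
\end{lemma}
\begin{proof}
Let $\psi$ be a nontrivial additive character of $\cO/Q\cO$. The set $\mathfrak f=\{h:\psi(hu)=1\text{ for all }u\}$ is a proper ideal. For the matrix $M(u,v)=Q^{-2}\psi(\bar uv)$, we have $(M^*M)(v,v')=Q^{-2}\mathbf 1[v-v'\in\mathfrak f]$. Hence $\|M\|^2=|\mathfrak f|/Q^2\le1/4$.

Taking the $d$-th tensor power shows that the mean of $\psi(\ip uv)$ over $U\times U'$ has modulus at most $(2b)^{-d}$. By character orthogonality, the required fraction is at least $Q^{-2}-(2b)^{-d}$.
\end{proof}

For $z=z_1+z_2\zeta$ with $z_1,z_2\in\R$, put $|z|_\infty=\max(|z_1|,|z_2|)$. Then $|z|/4\le|z|_\infty\le2|z|$. For a positive integer $H$, let $\Sigma_H=\{z\in\cO:|z|_\infty\le H\}$. We need a discrete Remez-type inequality.

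\begin{lemma}\label{lem:remez}
Let $K=(160e)^2$, let $k\ge1$, and let $R\ge40k$ be an integer. A complex polynomial $P$ of degree at most $k$ in $(z_1,z_2)$ satisfies $|P(z)|\ge K^{-k}|P(0)|$ on at least nine tenths of $\Sigma_R$.
\end{lemma}
\begin{proof}
Put $W=2R+1$. A subset of $\{-R,\dots,R\}$ of density at least $1/20$ contains $k+1$ points with successive gaps at least $W/(80k)$. By Lagrange interpolation, a polynomial of degree at most $k$ is bounded on $[-R,R]$ by its maximum modulus at these points times
\[
\sum_{i=0}^k\frac{(80k)^k}{i!(k-i)!}\le(160e)^k .
\]
Suppose $|P|<\lambda$ on more than a tenth of $\Sigma_R$. In at least a twentieth of the rows, this holds at a twentieth or more of the points. Interpolate along those rows and then along the column through the origin. This gives $|P(0)|<K^k\lambda$.
\end{proof}

The next lemma compares the frequencies of nearby inner products. After conditioning on half the coordinates of each vector, the inner product is a sum of two independent variables. Each takes most of the nearby values in a residue class, so their sum takes all of them.

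\begin{lemma}\label{lem:exact}
For all $\eta,L>0$ there are an integer $Q\ge1$ and constants $\delta,H_0>0$ with the following property. Fix $H\ge H_0$, and let $d$ be sufficiently large. For $A,B\subseteq\Sigma_H^d$ and independent uniform $x,y\in\Sigma_H^d$, put
\[
p(s)=\Pr(x\in A,\ y\in B,\ \ip xy=s).
\]
Then, for every $s\in Q\cO$ with $|s|\le\delta dH^2$,
\[
p(0)\ge e^{-\eta d}p(s)-e^{-Ld}.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: one coordinate.} Put $\lambda_0=e^{-6L}$, $C=6/\lambda_0^2$, $Q=\lceil C\rceil!$ and $W=2H+1$. Suppose $|\alpha-b/q|\le q^{-2}$ with $b,q$ coprime. Within a block of $\lfloor q/2\rfloor+1$ consecutive integers $v$, the points $\alpha v$ are $1/(2q)$-separated. By (T4), the matrix $W^{-1}(e^{2\pi i\alpha uv})_{|u|,|v|\le H}$ has squared norm at most
\[
\frac{(W+2q)(2W/q+1)}{W^2}=\frac2q+\frac5W+\frac{2q}{W^2}.
\]
Dirichlet's theorem supplies such a fraction with $q\le W^2/C$ and $|\alpha-b/q|\le C/(qW^2)$. For large $H$, the norm is therefore at most $\lambda_0$, unless $\alpha$ is within $C/H^2$ of $Q^{-1}\Z$.

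For $\theta\in(\R/\Z)^2$, let $\psi_\theta(z)=e^{2\pi i(\theta_1z_1+\theta_2z_2)}$. Call $\theta$ \emph{major} if both coordinates are within $C/H^2$ of $Q^{-1}\Z$, and \emph{minor} otherwise. As a function of $(u_1,v_l)$, with the other two coordinates fixed, $\psi_\theta(\bar uv)$ equals $e^{2\pi i\theta_lu_1v_l}$ times a phase depending on $u_1$ and a phase depending on $v_l$. Averaging over the fixed coordinates and applying Cauchy--Schwarz shows that, for minor $\theta$,
\begin{equation}\label{eq:minor}
\bigl\|\,|\Sigma_H|^{-1}\bigl(\psi_\theta(\bar uv)\bigr)_{u,v\in\Sigma_H}\bigr\|\le\lambda_0 .
\end{equation}

\smallskip\noindent\textbf{Step 2: a convolution.} Split the $d$ coordinates into sets $I,J$, each of size at least $d/3$. Condition on $x_I$ and $y_J$, and define functions on $\cO$ by
\[
f_1(t)=\Pr_{x_J}(x\in A,\ \ip{x_J}{y_J}=t),\qquad
f_2(t)=\Pr_{y_I}(y\in B,\ \ip{x_I}{y_I}=t).
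\]
Then $p(s)=\E(f_1*f_2)(s)$. Write $\hat f_l(\theta)=\sum_tf_l(t)\psi_\theta(t)$, so that $|\hat f_l|\le1$. For minor $\theta$, the tensor power of \eqref{eq:minor} gives $\E_{y_J}|\hat f_1(\theta)|^2\le\lambda_0^{2|J|}$ for every $x_I$. The corresponding bound holds for $f_2$. Thus
\[
e_l:=e^{-2Ld}+\int_{\text{minor}}|\hat f_l(\theta)|\,d\theta
\qquad\text{satisfies}\qquad \E e_l\le2e^{-2Ld}.
\]

\smallskip\noindent\textbf{Step 3: polynomial approximation.} Put $\eta'=\eta/(4\ln K)$, $k=\lfloor\eta'd\rfloor$ and $R=\lceil2\delta dH^2/Q\rceil$. Fix $t\in\cO$, and apply Fourier inversion to $f_l(t+Qz)$ for $z\in\Sigma_R$.

For major $\theta$, we have $\psi_\theta(-Qz)=e^{i\ell(z)}$ for a real linear form $\ell$. For large $d$, this form satisfies $|\ell(z)|\le4\pi CQR/H^2\le51C\delta d$ on $\Sigma_R$. The Taylor polynomial of degree $k$ approximates $e^{i\ell(z)}$ with error at most
\[
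\frac{(51C\delta d)^{k+1}}{(k+1)!}\le\Bigl(\frac{51eC\delta}{\eta'}\Bigr)^{k+1}\le e^{-2Ld},
\]
once $\delta$ is small enough in terms of $\eta$ and $L$. Hence $f_l(t+Qz)$ is within $e_l$ of a polynomial of degree at most $k$ on $\Sigma_R$. Choose $H_0$ large enough that $R\ge40k$. Lemma~\ref{lem:remez} gives
\begin{equation}\label{eq:most}
f_l(t+Qz)\ge K^{-k}f_l(t)-2e_l
\end{equation}
for at least nine tenths of $z\in\Sigma_R$.

\smallskip\noindent\textbf{Step 4: reaching zero.} Choose $t$ to maximize $f_1(t)f_2(s-t)$. The convolution has $O(d^2H^4)$ nonzero terms. Since $|s/Q|_\infty\le R$, more than $|\Sigma_R|/4$ pairs $z,z'\in\Sigma_R$ satisfy $z+z'=-s/Q$. For one of them, \eqref{eq:most} holds both for $(f_1,t,z)$ and for $(f_2,s-t,z')$. As $0\le f_l\le1$,
\[
(f_1*f_2)(0)\ge f_1(t+Qz)f_2(s-t+Qz')\ge\frac{K^{-2k}}{O(d^2H^4)}(f_1*f_2)(s)-2e_1-2e_2 .
\]
Take expectations and use $K^{-2k}\ge e^{-\eta d/2}$.
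\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
\textbf{The constants.} Choose $b\in(1/2,a)$ with $w(b)\ge w(a)e^{-\eta/4}$. For an integer $T\ge2$, consider the convex body
\[
\cK=\{z\in\C^d:|z|^2\le d,\ |z_i|_\infty\le T\text{ for all }i\}.
\]
Let $p_T=\Pr(|G_1|_\infty\le T)$, and let $\mu_T<1$ be the mean of $|G_1|^2$ conditioned on this event. Both tend to $1$ as $T\to\infty$. For large $d$, with probability at least $p_T^d/2$, we have $G\in\cK$ and $|G|^2\ge(2\mu_T-1)d$. The Gaussian density there is at most $\pi^{-d}e^{-(2\mu_T-1)d}$. We may therefore fix $T$ so that $\vol\cK\ge(\pi e)^d(b/a)^{d/3}$ for large $d$.

Choose $L$ with $e^{-L}<w(a)e^{-\eta}(18T^2)^{-2}$. Take $Q,\delta,H_0$ from Lemma~\ref{lem:exact} with parameters $\eta/4$ and $L$. Finally choose an integer $M>4Q$ so large that $H=TM\ge H_0$ and
\[
(1-4Q/M)^2\ge(b/a)^{1/3},\qquad 8QM\le\delta H^2/2 .
\]
All these constants are independent of $d$.

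\smallskip\noindent\textbf{The vectors.} Tile $\C^d$ by the translates of $\{z_1+z_2\zeta:0\le z_1,z_2<Q\}^d$ under $(Q\cO)^d$. The lattice points in a tile form a complete residue system modulo $Q$. Let $\mathcal U$ be the union of the tiles contained in $M\cK$, and put
\[
\mathcal X=(\mathcal U\cap\cO^d)\setminus\{0\}\subseteq\Sigma_H^d .
\]
Two points of a tile differ by an element of $4Q\cK$. Thus $\mathcal U\supseteq(M-4Q)\cK$, and
\begin{equation}\label{eq:volume}
\vol(\mathcal U/M)\ge(\pi e)^d(b/a)^{2d/3}\ge4^d .
\end{equation}
Since $\cO$ has covolume $\sqrt{19}/2<3$, we have $|\mathcal X|\ge M^{2d}$. Also $|\Sigma_H|\le9T^2M^2$. The sets $A,B$ in the theorem therefore have density at least $(18T^2)^{-d}$ in $\Sigma_H^d$.

\smallskip\noindent\textbf{The count.} Group the tiles meeting $A$ according to the integer part of $\log_2$ of the number of points of $A$ they contain. There are $O(d)$ groups. Let $\widetilde A$ be the union of a group containing at least $|A|/O(d)$ points. This group contains at least a fraction $a^d/O(d)$ of the tiles of $\mathcal U$, and $A$ has density at least $a^d/O(d)$ in each of its tiles. For large $d$, \eqref{eq:volume} gives $\vol(\widetilde A/M)\ge(\pi eb)^d$, and the density in each tile is at least $b^d$. Define $\widetilde B$ in the same way.

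Apply Proposition~\ref{prop:approx} to $\widetilde A/M$ and $\widetilde B/M$. At least a fraction $(w(b)e^{-\eta/4})^d$ of their tile pairs contain a pair with $|\ip xy|\le\delta dH^2/2$. Over a tile pair, the inner product changes by at most $8QMd$. Every pair of points in these tile pairs therefore satisfies $|\ip xy|\le\delta dH^2$.

In each such tile pair, Lemma~\ref{lem:mod} shows that at least a fraction $1/(2Q^2)$ of the pairs from $A\times B$ have inner product in $Q\cO$. The point counts within a group differ by at most a factor two, and there are $O(d^2)$ possible inner products. Hence some $s\in Q\cO$ with $|s|\le\delta dH^2$ satisfies
\[
p(s)\ge\frac{(w(a)e^{-\eta/2})^d}{O(d^4)}\cdot\frac{|A||B|}{|\Sigma_H|^{2d}} .
\]
Lemma~\ref{lem:exact} and the choice of $L$ now give $p(0)\ge(w(a)e^{-\eta})^d|A||B|/|\Sigma_H|^{2d}$ for large $d$.
\end{proof}

\subsection{Channels with a Prescribed Alphabet}

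\begin{proposition}\label{prop:sample}
Fix $\nu>1$ and $\eta>0$, and define $a$ by \eqref{eq:param}. For all sufficiently large $d$ there are $n=\lfloor\nu^d\rfloor$ nonzero vectors $v_1,\dots,v_n\in\C^d$ with the following property. If $I,J\subseteq[n]$ both have size at least $(\nu a)^de^{2\eta d}$, then $\ip{v_i}{v_j}=0$ for some $i\in I$ and $j\in J$.
\end{proposition}
\begin{proof}
Take $\mathcal X$ from Theorem~\ref{thm:count}, fix an ordering of it, and put $p=(w(a)e^{-\eta})^d=(\nu a)^{-d}e^{-\eta d}$.

Given $Y\subseteq\mathcal X$, run the following procedure. Start with $A=B=\mathcal X$. While both sets have size at least $a^d|\mathcal X|$, take the first $x\in A$ orthogonal to at least $p|B|$ members of $B$. Theorem~\ref{thm:count} guarantees that it exists. If $x\notin Y$, delete $x$ from $A$. If $x\in Y$, record $x$ and delete from $B$ all vectors orthogonal to it. Let $\mathcal C(Y)$ be the set whose size first falls below $a^d|\mathcal X|$.

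Each recording multiplies $|B|$ by at most $1-p$, so at most $s=\lfloor d/p\rfloor+1$ vectors are recorded. Replacing $Y$ by the recorded set gives the same run. If there is no orthogonal pair between $Y$ and $Y'\subseteq\mathcal X$, then $Y\subseteq A$ and $Y'\subseteq B$ throughout. Thus $\mathcal C(Y)$ contains $Y$ or $Y'$.

Choose $v_1,\dots,v_n$ independently and uniformly from $\mathcal X$. For $Z\subseteq[n]$ with $|Z|\le s$, condition on $(v_i)_{i\in Z}$. The number of other samples in $\mathcal C(\{v_i:i\in Z\})$ is binomial with mean at most $(\nu a)^d$. It reaches
\[
k=\bigl\lceil6(\nu a)^d+s\log_2(n+1)\bigr\rceil+1
\]
with probability at most $(e(\nu a)^d/k)^k\le2^{-k}$. There are at most $(n+1)^s$ choices of $Z$, so some sample avoids all these events. For that sample, if $I,J$ have no orthogonal pair between them, then
\[
\min(|I|,|J|)<k+s=O(d^2)(\nu a)^de^{\eta d}.\qedhere
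\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
To prove uniformity in $n$, it suffices to consider sequences with $d\to\infty$ and $n^{1/d}\to\nu_*\in[1,\infty]$. If $\nu_*=1$, the claimed bound is $e^{o(d)}$ and a star suffices. Otherwise fix $1<\nu<\nu_*$ and $\eta>0$.

Take the orthogonality graph of the $n'=\lfloor\nu^{d-1}\rfloor<n$ vectors given by Proposition~\ref{prop:sample} in dimension $d-1$. Add a hub adjacent to every vertex, and add leaves at the hub until there are $n$ vertices. Let $N$ be an SNFC channel with this support graph. Representing the hub by a new coordinate vector gives $\xi(\SN)\le d$. The hub also ensures $c_\circ(N)=\mathrm{ci}_\circ(N)=0$.

Consider a classical protocol for weak identification, and fix one side message. Suppose that it allows the sampled inputs $x_1,\dots,x_t$ to be identified at outputs $y_1,\dots,y_t$. Each $x_i$ produces this message with positive probability. Since Bob never errs, $P(y_j|x_i)=0$ for $i\ne j$.

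If $t\ge2$, the $y_j$ are therefore distinct and none is the hub, so they are sampled vertices. There is no orthogonal pair between $\{x_i:i\le t/2\}$ and $\{y_j:j>t/2\}$. Proposition~\ref{prop:sample} gives $t\le2(\nu a)^{d-1}e^{2\eta(d-1)}+1$. The number of side messages must be at least
\[
\frac{n'}{2(\nu a)^{d-1}e^{2\eta(d-1)}+1}\ge\Bigl(2-\frac1\nu\Bigr)^de^{-3\eta d}
\]
for large $d$. Let $\eta\to0$ and $\nu\to\nu_*$.
\end{proof}

\subsection{Geometric Consequences}

\begin{corollary}\label{cor:cap}
Fix $a\in(1/2,1)$. If a Borel subset $A$ of the unit sphere in $\C^d$ has normalized measure at least $a^d$, then a uniform orthonormal pair lies in $A\times A$ with probability at least $(2a-1)^de^{-o(d)}$. Caps attain this exponent.
\end{corollary}
\begin{proof}
Take $\mathcal X$ from Theorem~\ref{thm:count} with parameters $b\in(1/2,a)$ and $\eta$. For a Haar random unitary $U$, let $f(U)$ be the density of $A_U=\{x\in\mathcal X:Ux/|x|\in A\}$. Then $\E f\ge a^d$, so $\E[f^2\mathbf 1_{f\ge b^d}]\ge(a^d-b^d)^2$.

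If $P$ is the probability in the statement, the expected number of ordered orthogonal pairs in $A_U$ is at most $P|\mathcal X|^2$. Hence $P\ge(w(b)e^{-\eta})^d(a^d-b^d)^2$. Let $b\to a$ and $\eta\to0$. The computation for caps is in Proposition~\ref{prop:caps}.
\end{proof}

In particular, a set without orthogonal pairs has measure at most $2^{-d+o(d)}$. Complex orthogonality implies real orthogonality in $\R^{2d}$. We therefore obtain the exponents predicted by the complex and real double cap conjectures~\cite{Montina,Kalai}, though not their exact statements.

\begin{corollary}\label{cor:erdos}
Fix $\kappa>1$. The largest set of nonzero vectors in $\C^d$ with an orthogonal pair among any $\lfloor\kappa^d\rfloor+1$ members has size
\[
\bigl(\kappa+\sqrt{\kappa^2-\kappa}+o(1)\bigr)^d .
\]
The same formula holds in $\R^{2d}$.
\end{corollary}
\begin{proof}
The function $\nu a=\nu^2/(2\nu-1)$ increases for $\nu>1$ and equals $\kappa$ at $\nu=\kappa+\sqrt{\kappa^2-\kappa}$. For smaller $\nu$, Proposition~\ref{prop:sample} with $I=J$ gives a suitable set over both fields, after rescaling repeated vectors.

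For larger $\nu$, Proposition~\ref{prop:caps} finds $(\nu a)^de^{-o(d)}$ pairwise nonorthogonal vectors among any $\lfloor\nu^d\rfloor$ vectors in $\C^d$. In $\R^{2d}$, the two cap probabilities in its proof become $a^{d+o(d)}$ and at most $(2a-1)^{d-1}$. The same argument applies with a marking probability $e^{-o(d)}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\noindent\emph{Summary of Results}

\smallskip\noindent For perfect identification over SNFC channels, a noiseless $d$-level quantum system replaces at most
\[
d\log_2\bigl(2-n^{-1/d}\bigr)+o(d)
\]
classical bits, and some channel with $n$ inputs requires that many. A classical protocol based on random caps is thus optimal in the worst case. With $d=2^q$ and no restriction on the alphabet, the exchange rate is $(1+o(1))2^q$ bits for $q$ qubits.

\medskip\noindent\emph{Role of Quantum Contextuality}

\smallskip\noindent The same function measures the strength of contextuality tests with $n$ rank-one projectors in $\C^d$. In the framework of~\cite{CSW}, the noncontextual bound for a nonnegative weighted sum of projectors is the weighted independence number of their orthogonality graph. By Proposition~\ref{prop:caps}, the quantum value exceeds this bound by a factor at most $4(2-n^{-1/d})^d$. For $n=\lfloor\nu^d\rfloor$ with $\nu>1$ fixed, the projectors from Proposition~\ref{prop:sample} attain this factor up to $e^{o(d)}$. They do so already on the maximally mixed state, where their sum has expectation $n/d$.

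\medskip\noindent\emph{Open Problems}
\begin{itemize}
\item[1)] \textbf{The subexponential factor.} Lemma~\ref{lem:overlap} uses compactness and gives no rate for $\varepsilon_d$. Is the formula correct up to a polynomial in $d$? This would also settle the range $n=e^{o(d)}$, where our lower bound is trivial.
\item[2)] \textbf{Explicit channels.} The lattice set $\mathcal X$ is explicit, but the reduction to $n$ inputs is random. Can it be replaced by an explicit construction?
\item[3)] \textbf{An exact inequality.} Do caps minimize the probability in Corollary~\ref{cor:cap} in every dimension, among sets of a given measure?
\end{itemize}

\noindent\emph{Concluding Remarks}

\smallskip\noindent Chattopadhyay et al.\ showed that channels with no zero-error capacity can display an exponential quantum advantage in conclusive identification. For identification with probability one, the optimal exponent of that advantage is now determined by the alphabet size, and it is attained within this same class of channels.

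\end{document}
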